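# On the Almost Everywhere Parametric Differentiability of Monotone Dynamic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the long-run outcome of a dynamic programming problem is differentiable in its parameters. The state lies in a box in $\mathbb R^n$, and the reward is $C^2$, supermodular and increasing in the state. The shocks follow a fixed Markov chain on a compact, possibly finite, set. Under these assumptions, smooth moments of the greatest long-run distribution are differentiable at almost every parameter. Suppose also that the problem is strongly concave, that states and choices are strict complements, and that the mean state forgets its initial value geometrically. Then these moments lie in a Sobolev space $W^{1,r}$ with $r>1$, and their gradient is almost everywhere the sum of the impulse responses. No contraction, density or interiority assumption is used. The exceptional set cannot be removed: in a smooth concave one-sector growth model, it can be residual in an interval of discount factors.

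## 1. Introduction

Long-run elasticities, local uniqueness of stationary equilibria, and the standard errors of simulation estimators all depend on the derivative of a stationary moment with respect to a parameter. Dutta, Majumdar and Sundaram (1991) showed that monotonicity in the state can deliver continuity in the parameters. They observed that the stationary distribution of the growth model is then continuous as well, and they named differentiability and monotonicity as the next questions. This paper takes up those two questions together.

Formally, the derivative of a stationary moment is the sum of the impulse responses to the parameter change. But the stability theory of monotone models rests on order, not on contraction, and it gives no bound on that sum. An economy can converge geometrically to its stationary distribution while small disturbances at some states grow geometrically in expectation.

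One might still expect smooth concave primitives to give differentiability. Section 3 shows that they do not. Near any given discount factor, there is a Brock–Mirman economy with three shocks whose policy is continuously differentiable, but whose long-run mean capital stock has no finite derivative on a residual set of discount factors.

The positive results therefore hold almost everywhere. They concern problems on a box, with a $C^2$ supermodular reward that increases in the state, and a fixed Markov law for the shocks. They fall into three groups.

**A) *Monotonicity:*** A rise in the discount factor outweighs any sufficiently small change in the other parameters, whatever its direction. The greatest optimal policy is thus monotone along a solid cone of parameter changes. It follows, without concavity, that the associated moments are almost everywhere differentiable in all parameters jointly (Theorem 1).

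**B) *Concave and Stable Problems:*** Theorem 1 leaves room for jumps and singular parts, and it does not identify the derivative. Our main result (Theorem 2) removes both defects under strong concavity, strict complementarity and geometric stability of the mean. For some $r>1$, the sensitivity of the optimal path to the discount factor is bounded in $L^r$, over shocks and discount factors, *uniformly in the horizon*. Long-run moments lie in $W^{1,r}$. At almost every parameter, impulse responses decay geometrically and sum to the gradient. Shocks may be discrete and constraints may bind.

**C) *Sharpness:*** The example of Section 3 meets every hypothesis of Theorem 2. It shows that "almost every" cannot be replaced by "every", or even by "topologically generic", and that no single $r>1$ serves for all problems. Without concavity, long-run moments can jump.

Section 6 applies these results to growth, to saving under a borrowing limit, and to simulation.

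Earlier work falls into three strands. The first concerns the *policy*. Montrucchio (1987) gives conditions for it to be Lipschitz, and Santos (1991) for it to be $C^1$. Araujo (1991) shows that it need not be $C^2$. Blume, Easley and O'Hara (1982) obtain smoothness from smooth noise. Our Lemmas 1 and 3 adapt the quadratic approximation method of Santos to binding constraints.

The second strand treats the stationary distribution qualitatively. Monotone comparative statics are in Danthine and Donaldson (1981), Hopenhayn and Prescott (1992), and Acemoglu and Jensen (2015). Le Van and Stachurski (2007) study continuity, and Santos (2010) proves consistency of simulation estimators for monotone models.

The third strand differentiates stationary expectations. It relies on contraction (Duffie and Singleton, 1993; Flynn, 2016) or on transition laws that are absolutely continuous with respect to one another (Rhee and Glynn, 2017). Dong, Light and Tong (2026) take the stationary derivative formula as a hypothesis to be checked model by model. Fu (2026) obtains positive and negative results for random affine maps that contract on average. None of these covers Theorem 2, and the example shows that no criterion giving differentiability at every parameter could.

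Two ideas are borrowed. Gorodetski and Kleptsyn (2018) use monotonicity in a parameter to count exceptional parameter intervals for random matrix products, and Lemma 4 counts intervals in the same spirit. The example recovers primitives from a prescribed policy, as in Boldrin and Montrucchio (1986).

## 2. The Framework

Section 2.0 fixes notation, Section 2.1 describes the problems, and Section 2.2 states the assumptions and the questions.

### 2.0 Definitions and Preliminaries

Vectors are ordered coordinatewise. We write $|\cdot|$ for the $\ell^1$ norm and the induced matrix norm, and $x^+$ for the positive part of $x$. Derivatives at boundary points of a box are taken relative to the box. The space $W^{1,r}$ consists of the functions whose distributional first derivatives lie in $L^r$. Appendix I states the published theorems on which the proofs rest.

### 2.1 Dynamic Programming Problems

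The endogenous state lies in $X=[0,1]^n$, whose least and greatest elements are $\mathbf 0$ and $\mathbf 1$. The shocks $(z_t)_{t\in\mathbb Z}$ form a stationary Markov chain, with Borel kernel $Q$, on a compact metric space $Z$. Having seen $(x_t,z_t)$, the decision maker chooses $x_{t+1}\in X$ and receives $u(x_t,x_{t+1},z_t,\theta)$.

The parameter is $\varphi=(\delta,\theta)\in\Phi=I\times\Theta$. Here $I\subset(0,1)$ is a compact interval of discount factors and $\Theta\subset\mathbb R^d$ is a compact box, both with nonempty interior; $d=0$ is allowed. The Bellman equation is

$$V(x,z,\varphi)=\max_{y\in X}\Big\{u(x,y,z,\theta)+\delta\int V(y,z',\varphi)\,Q(z,dz')\Big\}.$$

### 2.2 Parametric Families

Three assumptions are maintained throughout.

**Assumption 1.** *$u$ and its first and second derivatives in $(x,y,\theta)$ are continuous on $X\times X\times Z\times\Theta$.*

**Assumption 2.** *$u_{x_i}>0$ for every $i$.*

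**Assumption 3.** *$u$ is supermodular in $(x,y)$: the off-diagonal entries of its Hessian in $(x,y)$ are nonnegative.*

Theorem 1 will show that the Bellman equation has a greatest maximizer $g(x,z,\varphi)$, which is nondecreasing in $x$. Paths are generated by $x_{t+1}=g(x_t,z_t,\varphi)$. The path started from $\mathbf 1$ at date $-s$ decreases as $s\to\infty$. Its limit $x^*_t(\varphi)$ is the *greatest stationary path*.

Let $h:X\times Z\to\mathbb R$ be continuous, with a continuous gradient $h_x$. For a fixed initial state, define the *moments*

$$m_t(\varphi)=E\,h(x_t(\varphi),z_t),\qquad m(\varphi)=E\,h(x_0^*(\varphi),z_0).$$

We ask:

(i) Where is $m$ differentiable?

(ii) Can $m$ be recovered by integrating its derivative?

(iii) Is that derivative the sum of the impulse responses?

## 3. An Example

The following result refers to Conditions C and S of Section 5.

**Proposition 1:** *Let $\delta_0,\gamma\in(0,1)$. There are a growth model $u=U(f(x,z)-y)$ and an interval $I$ around $\delta_0$ with the following properties.*

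*(i) $U$ and $f(\cdot,z)$ are $C^\infty$, with $U'>0>U''$ and $f_x>0>f_{xx}$. The shocks are i.i.d. and take three values. On $I$, Assumptions 1–3 and Conditions C and S hold, and the policy is interior and $C^1$ in $(x,\delta)$.*

*(ii) For all $\delta$ in a residual subset of $I$, the long-run mean stock $m$ satisfies*

$$\limsup_{\delta'\to\delta}\frac{|m(\delta')-m(\delta)|}{|\delta'-\delta|^{\gamma}}=\infty .$$

The model is built as follows. Stocks and output are measured from a reference level. Take $X=[-\frac32-s,\frac32+s]$, which can be rescaled to $[0,1]$. Put $\psi(x)=x-x^3$ and

$$g_\pm(x)=\tfrac23x\pm\tfrac12,\qquad g_0(x)=x+s\psi(x).$$

The shocks $-,0,+$ have probabilities $\beta s$, $\pi=1-2\beta s$ and $\beta s$, where $\beta=\gamma/9$. On $[-2,2]$ define

$$R(x)=\sum_z P(z)\,e^{-\kappa(g_z(x)-x)}g_z'(x),\qquad F'=\frac1{\delta_0R},$$

$$f(x,z)=F(g_z(x)),\qquad U'(F(x)-x)=\delta_0e^{-\kappa x}R(x).$$

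We choose $\kappa$ large, then $s$ small, then $F(0)$ large. Appendix III verifies that the $g_z$ are optimal at $\delta_0$ and proves the proposition.

The mechanism is a resonance. Long runs of the normal shock pile up mass at the attracting point of $g_0$ near $-1$. For a dense set of discount factors, some sequence of rare shocks carries that point exactly onto the repelling point of $g_0$ near $0$. A slight rise in patience then pushes the mass to the other side of the repelling point.

## 4. Monotonicity

Given $K\ge1$, order the points $p=(x,\delta,\theta)$ of $X\times\Phi$ by

$$p\preceq p'\iff \delta'-\delta\ \ge\ K\big(|\theta'-\theta|+|(x-x')^+|\big).$$

This order is defined by a convex cone with nonempty interior. We write $g(p,z)$ for $g(x,z,\varphi)$.

**Theorem 1:** *Under Assumptions 1–3:*

*(i) The greatest maximizer $g$ exists, and there is $K$ such that $p\preceq p'$ implies $g(p,z)\le g(p',z)$.*

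*(ii) Every moment $m_t$ and $m$ is differentiable at almost every $\varphi$. For almost every $\varphi$, the random function $x_0^*(\cdot)$ is almost surely differentiable at $\varphi$.*

**Proof.** (i) Let $c_1>0$ be a lower bound for the $u_{x_i}$, and let $C_2$ bound the second derivatives of $u$. Take $K=\max\{1,2C_2/c_1\}$. Run value iteration from $V_0=c_1\sum_i x_i$. The iterates $V_k$ are Lipschitz in $x$. We claim that their right partial derivatives $V_{k,i}$ exist and satisfy:

- $V_{k,i}\ge c_1$, and $V_{k,i}$ is nondecreasing in $x_j$ for $j\ne i$;
- $V_{k,i}(x,z,\varphi')\ge V_{k,i}(x,z,\varphi)-C_2|\theta'-\theta|$ whenever $\delta'-\delta\ge K|\theta'-\theta|$.

This holds for $k=0$. Suppose it holds for $k$. The next maximand $H$ has right partial derivatives

$$H_i=u_{y_i}(x,y,z,\theta)+\delta\int V_{k,i}(y,z',\varphi)\,Q(z,dz').$$

These are nondecreasing in $y_j$ for $j\neq i$. Passing from $p$ to $p'\succeq p$ changes $H_i$ by at least

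$$c_1(\delta'-\delta)-2C_2|\theta'-\theta|-C_2|(x-x')^+|\ \ge\ 0 .$$

So $H$ is supermodular in $y$ and has increasing differences in $(y,p)$. By Theorem A its greatest maximizer $g_{k+1}$ is nondecreasing in $p$. By Theorem B, $V_{k+1,i}=u_{x_i}(x,g_{k+1},z,\theta)$, which gives the claim for $k+1$.

Supermodularity and increasing differences survive the uniform limit $V_k\to V$. A last application of Theorem A proves (i).

(ii) If $p\preceq p'$, then $(g(p,z),\varphi)\preceq(g(p',z),\varphi')$. Hence every $x_t$, and also $x_0^*$, is nondecreasing along the cone $\delta'-\delta\ge K|\theta'-\theta|$ for every sequence of shocks. Adding a multiple of $\sum_i x_i$ makes $h$ nondecreasing in $x$. Each moment is therefore a difference of two functions that are monotone along this cone, and Theorem C applies.

Theorem C also applies to $x_0^*$ for each sequence of shocks, and Fubini's theorem gives the last assertion. The set involved is measurable because differentiability of a monotone function can be tested on rational increments. □

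## 5. Concave and Stable Problems

We now add two conditions.

**Condition C:** *(a) $u_{x_iy_j}>0$ for all $i,j$. (b) There is a symmetric matrix $M$ such that*

$$\tilde u=u+x\cdot Mx-\delta\,y\cdot My$$

*has a negative definite Hessian in $(x,y)$ for all $(x,y,z,\varphi)$.*

With $M=0$, part (b) is strong concavity. The extra freedom accommodates linear budget constraints.

Let $G_{s,t}(\varphi)$ be the distance at date $t$ between the paths started at date $s$ from $\mathbf 1$ and from $\mathbf 0$, under the same shocks. Every path started by date $s$ lies between these two.

**Condition S:** *There are $C<\infty$ and $\rho\in(0,1)$ such that $E[G_{0,t}(\varphi)\mid z_0=z]\le C\rho^t$ for all $t,z,\varphi$.*

The two paths are ordered, so Condition S says only that their *means* approach each other geometrically. It does not require small gaps to shrink. It makes the stationary path unique.

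Wherever they exist, let $A_t=D_xg$ and $B_t=D_\varphi g$, evaluated at $(x^*_t(\varphi),z_t,\varphi)$. The *$k$-th impulse response* is $A_{-1}\cdots A_{-k}B_{-k-1}$. It is the effect on today's state of the shift in the policy $k+1$ periods ago.

**Theorem 2:** *Under Assumptions 1–3 and Conditions C and S, there are $r>1$, $\rho_1<1$ and $C<\infty$ with the following properties.*

*(i) For every $\theta$ and every initial state,*

$$\sup_{t}\ E\int_I|\partial_\delta x_t(\delta,\theta)|^r\,d\delta\ \le\ C .$$

*For every $\theta$, the stationary path is almost surely absolutely continuous in $\delta$ and obeys the same bound.*

*(ii) Every moment $m$ is continuous and belongs to $W^{1,r}(\Phi)$. For every $\theta$, it is absolutely continuous in $\delta$, and $\partial_\delta m_t\to\partial_\delta m$ in $L^1(I)$.*

*(iii) For almost every $\varphi$, the matrices $A_t,B_t$ exist almost surely, and $E|A_{-1}\cdots A_{-k}B_{-k-1}|=O(\rho_1^k)$. Their sum*

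$$\Xi=B_{-1}+A_{-1}B_{-2}+A_{-1}A_{-2}B_{-3}+\cdots$$

*satisfies*

$$E\,\big|x^*_0(\varphi')-x_0^*(\varphi)-\Xi\,(\varphi'-\varphi)\big|=o(|\varphi'-\varphi|).$$

*At each such $\varphi$, every moment is differentiable, with*

$$\nabla m(\varphi)=E\big[h_x(x_0^*,z_0)\,\Xi\big].\tag{1}$$

**Proof:** See Appendix II. □

The idea is a count. As $\delta$ runs through $I$, each of the first $t$ states moves monotonically through a bounded set, and each constraint switches at most once. So $I$ splits into only $O(t)$ intervals on each of which all $t$ steps are nearly linear.

On a long interval, derivatives are comparable to finite differences, and stability controls those. A short interval may contain a very steep stretch. But there are few short intervals, and their positions are settled before the later shocks arrive, so those shocks erase their effect.

**Remarks:** (i) For i.i.d. shocks, Condition S follows from the splitting condition of Dubins and Freedman (1966) and Bhattacharya and Lee (1988). Suppose that for some $T$, $\chi>0$ and $\hat x$,

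$$P(x_T\le\hat x\mid x_0=\mathbf 1)\ge\chi,\qquad P(x_T\ge\hat x\mid x_0=\mathbf 0)\ge\chi$$

for all $\varphi$. Then $T$ steps reduce the oscillation of any nondecreasing function by the factor $1-\chi$.

When $n=1$ and Condition C holds, splitting holds near every parameter at which the stationary distribution is unique and is not a point mass. It suffices to take $\hat x$ with positive mass strictly on each side.

(ii) A function in $W^{1,r}(I)$ is Hölder with exponent $1-1/r$. Proposition 1 thus shows that $r$ cannot be bounded away from $1$ over all problems.

(iii) Condition C(b) cannot be dropped. Let $n=1$ and $u=x+xy+y^2+zy$, with $z$ i.i.d. and uniform on $\{-5,-\frac52,0\}$. Only $y=0$ or $y=1$ is ever chosen, and $1\le V(1,z,\delta)-V(0,z,\delta)\le2$. The extreme shocks force these two choices, so Condition S holds. On $I=[\frac15,\frac35]$, the mean state takes just the two values $\frac13$ and $\frac12$.

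(iv) Neither theorem lets the parameter move the kernel $Q$ or the box $X$. It may move the economic effect of each shock, through $u$.

## 6. Illustrations

### 6.1 Aggregative Growth Models

Let $u=U(f(x,z,\theta)-y)$, with $U'>0>U''$ and $f_x>0$. Suppose that stocks are confined to a compact interval on which Assumption 1 holds. If needed, $U$ may first be altered below the least consumption that is ever optimal.

Theorem 1 then applies even if the technology is nonconvex, as in Amir, Mirman and Perkins (1991). If $f_{xx}<0$, Condition C holds with $M=0$. With i.i.d. shocks, Theorem 2 applies near every parameter at which the stationary distribution is unique and nondegenerate. This is the standard case of Brock and Mirman (1972). No bound on the slope of the policy is required. □

### 6.2 Saving under a Borrowing Limit

As in Aiyagari (1994), let $u=U(Rx+z-y)$ with assets in $[0,\bar a]$. Here $U$ is $C^2$ with $U'>0>U''$, income $z\ge\underline z>0$ is any Markov chain on a compact set, $\theta=R>0$, and $\delta R<1$. Extend $U$ smoothly and concavely below $\underline z/2$.

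Whenever $x_{t+1}>0$, consumption satisfies $U'(c_t)\le\delta R\,E_tU'(c_{t+1})$. Hence marginal utility never exceeds $U'(\underline z)$, and the extension is immaterial. Iterating the inequality gives

$$U'(c_0)\le U'(\underline z)\big[(\delta R)^T+P(\text{assets hit }0\text{ within }T\text{ periods})\big].$$

For large $T$ the hitting probability is therefore bounded away from zero. All paths merge when the highest one hits zero, so Condition S holds locally.

The Hessian of $u$ degenerates only in the direction $(1,R)$, where the added term in $\tilde u$ equals $M(1-\delta R^2)$. A small $M$ of the right sign gives Condition C near any parameter with $\delta R^2\ne1$. At such parameters Theorem 2 applies locally to aggregate saving $m(\delta,R)$.

This yields a determinacy result. Let the only asset be a claim to a constant dividend $D$, so that a stationary equilibrium solves $(R-1)\,m(\delta,R)=D$. For almost every $\delta$, the left side is locally absolutely continuous in $R$ on $(1,1/\delta)\setminus\{\delta^{-1/2}\}$. Such a function maps null sets, and its critical set, to null sets.

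Hence, for almost every $(\delta,D)$, every equilibrium with $1<R<1/\delta$ is locally unique. Excess demand has a nonzero derivative there, which can be computed from (1). □

### 6.3 Simulated Moments

Suppose the shocks are ergodic. Let $\hat m_T(\varphi)=T^{-1}\sum_{t<T}h(x_t(\varphi),z_t)$, with the same shocks used for every $\varphi$. At any interior $\varphi$ as in Theorem 2(iii), and for every $\bar v$,

$$\sup_{|v|\le\bar v}\Big|\sqrt T\,\big[\hat m_T(\varphi+v/\sqrt T)-\hat m_T(\varphi)\big]-\nabla m(\varphi)\,v\Big|\to0\quad\text{in probability.}$$

To see this, take $h$ nondecreasing and fix $v$. By Condition S, replacing $x_t$ with $x^*_t$ costs $O(T^{-1/2})$ in mean. Theorem 2(iii) and the ergodic theorem then give convergence in $L^1$. Monotonicity along the cone makes the convergence uniform in $v$.

This local expansion is the smoothness step in the asymptotic theory of simulation estimators. Asymptotic normality also needs identification, a convergence rate and a central limit theorem, which we do not address. □

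## Appendix I: Quoted Results

**Theorem A** (Topkis, 1978). *Let $H(y,p)$ be continuous and supermodular in $y\in X$, with increasing differences in $(y,p)$, where $p$ ranges over a partially ordered set. Then $H(\cdot,p)$ has a greatest maximizer, and it is nondecreasing in $p$.*

**Theorem B** (Danskin, 1967). *Let $H(x,y)$ and $H_{x_i}(x,y)$ be continuous on $X\times X$. Where $x_i<1$, the function $\max_yH(x,y)$ has a right partial derivative in $x_i$. It equals the largest value of $H_{x_i}(x,y)$ over the maximizers $y$.*

**Theorem C** (Chabrillac and Crouzeix, 1987). *A nondecreasing real function on an open subset of $\mathbb R^k$ is Fréchet differentiable almost everywhere.*

By a linear change of coordinates, Theorem C covers monotonicity along any convex cone with nonempty interior.

## Appendix II: Proof of Theorem 2

The letters $C$ and $c$ denote positive constants that do not depend on dates, states, shocks or parameters. Lemmas 1–4 do not use Condition S.

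### II.1 The Euler Inequalities

Fix $z_0=z$, and let $x_t(p)$ be the optimal path from $p=(x_0,\varphi)$. Write $E_t$ for expectation given the shocks up to date $t$. For $t\ge1$ put

$$\Lambda_t=u_y(x_{t-1},x_t,z_{t-1},\theta)+\delta\,u_x(x_t,x_{t+1},z_t,\theta),\qquad e_t=E_{t-1}\Lambda_t .$$

Varying $x_t$ alone shows that, almost surely,

$$e_{t,i}\le0\ \text{ if }x_{t,i}<1,\qquad e_{t,i}\ge0\ \text{ if }x_{t,i}>0.\tag{2}$$

Replacing $u$ by $\tilde u$ leaves $\Lambda_t$ unchanged.

**Lemma 1:** *Only the optimal plan satisfies (2). There is $\lambda>1$, with $\lambda\max I<1$, such that*

$$\sum_{t\ge0}(\lambda\delta)^tE|x_t(q)-x_t(p)|^2\le C|q-p|^2,$$

*where $\delta$ is the discount factor at $p$.*

**Proof.** Take any plans satisfying (2) from $p$ and $q$, and let $\xi_t$ be their difference. By (2), $\xi_t\cdot(e_t(q)-e_t(p))\ge0$.

Let $(\alpha_t,\beta_t)$ be the difference of $(\tilde u_x,\tilde u_y)$ between the two plans at date $t$, with the parameter held at its value at $p$. Then

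$$0\le E\,\xi_t\cdot(\beta_{t-1}+\delta\alpha_t)+C|q-p|\,E|\xi_t|\qquad(t\ge1).$$

Also $|\alpha_t|\le C(|\xi_t|+|\xi_{t+1}|)$, and Condition C gives $\alpha_t\cdot\xi_t+\beta_t\cdot\xi_{t+1}\le-c|\xi_t|^2$.

Multiply the displayed inequality by $(\lambda\delta)^{t-1}$ and sum. With $\Sigma^2=\sum_{t\ge0}(\lambda\delta)^tE|\xi_t|^2<\infty$, this yields

$$0\le-c\,\Sigma^2+C(1-\lambda^{-1})\Sigma^2+C|q-p|\,\Sigma .$$

For $\lambda$ near $1$, we obtain $\Sigma\le C|q-p|$. Taking $q=p$ gives uniqueness. □

The term $t=1$ shows that $g$ is Lipschitz. Let $L\ge2$ be a Lipschitz constant for $(x,\varphi)\mapsto(g(x,z,\varphi),\varphi)$, uniform in $z$. Then $|x_t(q)-x_t(p)|\le L^t|q-p|$ for every sequence of shocks. By continuity, $x^*_{t+1}=g(x^*_t,z_t,\varphi)$.

**Lemma 2:** *There is $c_0>0$ with the following property. Let $p=(x,\delta,\theta)$ and $q=(x',\delta',\theta)$, with $x\le x'$ and $\delta\le\delta'$. If $g_i\in(0,1)$ at both points, then $g_i(q,z)-g_i(p,z)\ge c_0|q-p|$.*

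**Proof.** We have $e_{1,i}=0$ at both points, and $x_1,x_2$ are higher at $q$. The function $\Lambda_{1,i}$ has slope at least $c$ in $\delta$ and in each coordinate of $x_0$. It is nondecreasing in $x_2$ and in $x_{1,j}$ for $j\ne i$. Its slope in $x_{1,i}$ is at least $-C$. Hence $0\ge c|q-p|-C\,(g_i(q,z)-g_i(p,z))$. □

### II.2 Local Linearity

For $a\preceq b$, let $[a,b]=\{p\in X\times\Phi:a\preceq p\preceq b\}$. Define

$$\Psi_T(p,z)=\sum_ix_i+4\delta+\sum_{t=1}^T\sum_i\Big[P\big(x_{t,i}(p)>0\big)+P\big(x_{t,i}(p)=1\big)\Big],$$

with probabilities conditional on $z_0=z$. Under $\preceq$, the first two terms together rise by at least the distance travelled. The remaining terms are nondecreasing by Theorem 1. Thus $\Psi_T$ is bounded and nondecreasing, and $|p-a|\le\Psi_T(b,z)-\Psi_T(a,z)$ for $p\in[a,b]$.

**Lemma 3:** *For every $\varepsilon>0$ there are $T$ and $\eta>0$ such that, whenever $a\preceq b$ and $\Psi_T(b,z)-\Psi_T(a,z)<\eta$:*

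*(a) each coordinate of $g(\cdot,z)$ is either constant on $[a,b]$ or lies in $(0,1)$ throughout $[a,b]$;*

*(b) there is a matrix $D$ with $|g(q,z)-g(p,z)-D(q-p)|\le\varepsilon|q-p|$ for all $p,q\in[a,b]$.*

**Proof.** Take $\eta<1$. For $p\in[a,b]$ and $t\ge1$, we have $x_t(a)\le x_t(p)\le x_t(b)$. At a given history, call $(t,i)$

- *free* if $x_{t,i}(a)>0$ and $x_{t,i}(b)<1$;
- *fixed* if $x_{t,i}(b)=0$ or $x_{t,i}(a)=1$;
- *mixed* otherwise.

A mixed pair changes one of the indicators in $\Psi_T$. Hence $\sum_{t\le T}\sum_iP((t,i)\text{ is mixed})<\eta$. Since $x_1$ is not random, no pair $(1,i)$ is mixed. This proves (a).

Let $\delta$ be the discount factor at $a$. Let $\mathcal H$ be the Hilbert space of sequences $(\zeta_t)_{t\ge1}$, with $\zeta_t\in\mathbb R^n$ a function of $z_1,\dots,z_{t-1}$, under the inner product $\sum_t\delta^tE\,\zeta_t\cdot\zeta'_t$. Let $\Pi$ be the orthogonal projection that sets all non-free coordinates to zero.

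Linearize each $e_t$ at the optimal plan from $a$. This gives a bounded operator $\mathcal L$ on $\mathcal H$, acting on changes in $(x_t)_{t\ge1}$, and a bounded operator $\mathcal M$, acting on changes in $p$. With $\zeta_0=0$, regrouping terms gives

$$\langle\mathcal L\zeta,\zeta\rangle=\delta\sum_{t\ge0}\delta^tE\big[(\zeta_t,\zeta_{t+1})\cdot D^2\tilde u\,(\zeta_t,\zeta_{t+1})\big]\le-c\|\zeta\|^2 .$$

So $\Pi\mathcal L$ has an inverse on $\Pi\mathcal H$, with norm at most $1/c$.

Take $p,q\in[a,b]$ and put $\xi_t=x_t(q)-x_t(p)$. Write

$$e(q)-e(p)=\mathcal L\xi+\mathcal M(q-p)+\mathcal R .$$

Up to date $T+1$, both paths stay within $L^{T+1}\eta$ of the path from $a$. Let $\omega$ be a modulus of continuity for the derivatives of $\Lambda_t$. Using it for $t\le T$, and Lemma 1 for the tail, we get

$$\|\mathcal R\|\le C\big(\omega(3L^{T+1}\eta)+\lambda^{-T/2}\big)|q-p| .$$

The sequence $\xi-\Pi\xi$ is supported on mixed pairs, so

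$$\|\xi-\Pi\xi\|\le C\big(L^T\sqrt\eta+\lambda^{-T/2}\big)|q-p| .$$

By (2), $\Pi(e(q)-e(p))=0$. Therefore

$$\big\|\xi+(\Pi\mathcal L)^{-1}\Pi\mathcal M(q-p)\big\|\le C\big(\|\mathcal R\|+\|\xi-\Pi\xi\|\big).$$

Choose $T$ large and then $\eta$ small. The date-1 component of this inequality is (b). □

From now on fix $\theta$, and use a dot for $\partial_\delta$. Let $x(\delta)$ be nondecreasing, and put $p(\delta)=(x(\delta),\delta,\theta)$. If $\sigma<\delta<\sigma'$, then $[p(\sigma),p(\sigma')]$ is a neighborhood of $p(\delta)$ in $X\times\Phi$.

Outside a countable set of $\delta$, all the monotone functions $\delta\mapsto\Psi_T(p(\delta),z)$ are continuous. At such an interior $\delta$, Lemma 3 applies near $p(\delta)$ for every $\varepsilon$. Hence $g(\cdot,z)$ is differentiable at $p(\delta)$, and its derivative, restricted to the points where it exists, is continuous there.

At these points Theorem 1(i) gives

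$$D_xg\ge0,\qquad\text{each column of }D_xg\text{ and }D_\varphi g\text{ lies between }\pm K\,\partial_\delta g.\tag{3}$$

### II.3 Partitioning the Discount Factors

Let $x_0(\delta)$ be a nondecreasing curve that is a measurable function of the shocks before date $0$. Put $x_{k+1}(\delta)=g(x_k(\delta),z_k,\delta,\theta)$. Along this path write $A_k=D_xg$, $b_k=\partial_\delta g$, and

$$D_{k,t}=A_{t-1}\cdots A_{k+1}b_k\ \ge 0 .$$

These exist for all but countably many $\delta$. Wherever $\dot x_0$ exists as well, the chain rule and (3) give

$$\sum_{k<t}D_{k,t}\ \le\ \dot x_t\ \le\ \sum_{k<t}D_{k,t}+K|\dot x_0|\,D_{0,t}.\tag{4}$$

**Lemma 4:** *For every $\varepsilon>0$ there is $N$ with the following property. For each $t\ge1$, the set $I$ splits into at most $Nt$ intervals, determined by the shocks before date $t$. On each such interval $J$, for all but countably many $\delta$,*

$$\Big|\sum_{k<t}D_{k,t}(\delta)\Big|\le\frac{n\,e^{\varepsilon t}}{|J|},\qquad|D_{0,t}(\delta)|\le\frac{e^{\varepsilon t}\,G_{1,t}(\delta)}{|J|}.$$

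**Proof.** Take $T$ and $\eta$ from Lemma 3, with $c_0\varepsilon/2$ in place of $\varepsilon$. Put $p_k(\delta)=(x_k(\delta),\delta,\theta)$. Partition $I$ into the level sets of

$$\sum_{k<t}\big\lfloor\Psi_T(p_k(\delta),z_k)/\eta\big\rfloor .$$

Each summand is a bounded nondecreasing integer. So there are at most $Nt$ level sets, each is an interval, and every summand is constant on each of them.

Take $\sigma<\delta<\sigma'$ in one such interval $J$, with $\delta$ outside the countable exceptional set. Lemma 3 applies on each $[p_k(\sigma),p_k(\sigma')]$. Let

$$x_k(\sigma)\le y\le y'\le x_k(\sigma'),\qquad\sigma\le\tau\le\tau'\le\sigma'.$$

We claim that

$$g(y',z_k,\tau',\theta)-g(y,z_k,\tau,\theta)\ \ge\ e^{-\varepsilon}\big[A_k(\delta)(y'-y)+b_k(\delta)(\tau'-\tau)\big].\tag{5}$$

In a constant coordinate, both sides vanish. In any other coordinate, the left side is at least $c_0(|y'-y|+\tau'-\tau)$, by Lemma 2. The derivative of $g$ at $p_k(\delta)$ is within $c_0\varepsilon/2$ of the matrix in Lemma 3(b). So the left side differs from the bracket by at most $c_0\varepsilon(|y'-y|+\tau'-\tau)$. The bracket is thus at most $1+\varepsilon$ times the left side, which proves (5).

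Apply (5) repeatedly to the paths for $\sigma$ and $\sigma'$. This gives

$$x_t(\sigma')-x_t(\sigma)\ge e^{-\varepsilon t}(\sigma'-\sigma)\sum_{k<t}D_{k,t},$$

and the left side has norm at most $n$.

Next, (5) gives $x_1(\sigma')-x_1(\sigma)\ge e^{-\varepsilon}(\sigma'-\sigma)b_0$. Continue both of these date-1 states under the *common* discount factor $\delta$. By monotonicity, the two continuations stay between $x_k(\sigma)$ and $x_k(\sigma')$, so (5) keeps applying. Their difference at date $t$ is at least $e^{-\varepsilon t}(\sigma'-\sigma)D_{0,t}$, and its norm is at most $G_{1,t}(\delta)$.

Letting $\sigma$ and $\sigma'$ tend to the ends of $J$ proves both bounds. □

### II.4 The Uniform Bound

**Lemma 5:** *There is $r>1$ such that $E\int_I|\dot x_s|^r\,d\delta\le C$ for all $s$ and every fixed initial state.*

**Proof.** Choose an integer $j$ with $2L^2\rho^{\,j-2}\le1$, and take $\varepsilon=(\log2)/j$ in Lemma 4. For $k\ge1$ put

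$$t=jk,\qquad w=(\rho/L)^k,\qquad\Gamma=\max\{2L^2/\rho,\ L^{j+1}\}.$$

First let $x_0(\cdot)$ be any Lipschitz curve as in II.3. Call an interval of the date-$t$ partition *short* if its length is below $w$, and *long* otherwise.

*Short intervals.* Let $J$ be short, with left end $\sigma$. Since $x_{t+k}$ is monotone, $\int_J|\dot x_{t+k}|\,d\delta$ is the norm of its increment across $J$. Compare with the paths restarted at date $t$ from $\mathbf 1$ and $\mathbf 0$. The increment is at most $G_{t,t+k}(\sigma)+L^kw$.

Both $J$ and $\sigma$ are determined before date $t$. By Condition S and the Markov property, the conditional mean of this bound is at most $C\rho^k$. Summing over at most $Nt$ intervals gives

$$E\int_{\rm short}|\dot x_{t+k}|\,d\delta\le Ck\rho^k .$$

*Long intervals.* We have $|\dot x_{t+k}|\le L^k(|\dot x_t|+1)$ and $L^ke^{\varepsilon t}/w=(2L^2/\rho)^k$. By (4) and Lemma 4,

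$$|\dot x_{t+k}|\le(n+1)\Gamma^k+K(2L^2/\rho)^k\,|\dot x_0|\,G_{1,t}.$$

The curve $x_0$ is determined before date $0$, and $\int_I|\dot x_0|\,d\delta\le n$. By Condition S, the expected integral of the last term is at most $C(2L^2/\rho)^k\rho^{jk}\le C\rho^k$.

*Conclusion.* Now start from a fixed state. If $s\ge t+k$, apply the two estimates to the last $t+k$ periods before date $s$. If $s<t+k$, then $|\dot x_s|\le L^s\le\Gamma^k$. Thus, for all $s$ and $k$,

$$E\int_I\big(|\dot x_s|-(n+1)\Gamma^k\big)^+d\delta\le Ck\rho^k .$$

For $r\in(1,2]$, every $Y\ge0$ satisfies

$$Y^r\le C+C\sum_{k\ge1}\Gamma^{k(r-1)}\big(Y-(n+1)\Gamma^k\big)^+ .$$

Any such $r$ with $\Gamma^{r-1}\rho<1$ proves the lemma. □

### II.5 Completion of the Proof

**Step 1: Absolute continuity.** Let $x^s$ be the path started from $\mathbf 1$ at date $-s$. Then $x_0^s\to x_0^*$ at every $\delta$. By Lemma 5 and Fatou's lemma,

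$$E\,\liminf_s\int_I|\dot x_0^s|^r\,d\delta\le C .$$

Almost surely, then, a subsequence of $\dot x^s_0$ converges weakly in $L^r(I)$, and $x_0^*$ is an indefinite integral of the limit. Weak lower semicontinuity of the norm completes part (i).

By Fubini's theorem, $m$ is absolutely continuous in $\delta$, and $\partial_\delta m\in L^r(\Phi)$. Take $h$ nondecreasing, without loss of generality. Theorem 1 gives $K\partial_\delta m\pm\partial_{\theta_i}m\ge0$ in the sense of distributions. Hence each $\partial_{\theta_i}m$ is a function bounded in absolute value by $K\partial_\delta m$, and $m\in W^{1,r}(\Phi)$. By Condition S, $m$ is the uniform limit of the continuous functions $m_t$, so it is continuous.

**Step 2: Decay of impulse responses.** Apply Lemma 4 to the curve $x_0^*$, with $e^\varepsilon=\rho^{-1/4}$. Now call $J$ short if $|J|<\rho^{t/2}$.

On long intervals, $|D_{0,t}|\le\rho^{-3t/4}G_{1,t}$, whose expected integral is at most $C\rho^{t/4}$. The short intervals have total length at most $Nt\rho^{t/2}$, and $D_{0,t}\le\dot x^*_t$ by (4). Hölder's inequality and Step 1 give

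$$E\int_I|D_{0,t}|\,d\delta\le C\rho^{t/4}+C\big(Nt\rho^{t/2}\big)^{1-1/r}.$$

For $\rho_1<1$ close enough to $1$, the series $\sum_t\rho_1^{-t}E|D_{0,t}|$ is therefore integrable in $\delta$, and so finite almost everywhere. By stationarity and (3), $E|A_{-1}\cdots A_{-k}B_{-k-1}|\le K\,E|D_{0,k+1}|$. This gives the decay in part (iii). The existence of $A_t$ and $B_t$ follows from II.2 and Fubini's theorem.

**Step 3: The derivative of the path.** For almost every $\varphi$, all the $x_t^*$ are almost surely differentiable at $\varphi$, by Theorem 1. The chain rule gives

$$Dx_0^*=\sum_{k<t}A_{-1}\cdots A_{-k}B_{-k-1}+A_{-1}\cdots A_{-t}\,Dx^*_{-t}.$$

By (3) and Step 2, $A_{-1}\cdots A_{-t}\to0$ almost surely. The law of $Dx^*_{-t}$ does not depend on $t$. So the last term tends to zero in probability, and $Dx_0^*=\Xi$.

**Step 4: Differentiability in mean.** By Step 1, $\partial_\delta Ex_0^*=E\dot x_0^*<\infty$ for almost every $\varphi$. The difference quotients of $x_0^*$ in $\delta$ are nonnegative, converge almost surely, and have converging means. By Scheffé's lemma they converge in $L^1$.

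If $|\varphi'-\varphi|=\eta$, Theorem 1 gives

$$x_0^*(\delta-2K\eta,\theta)\le x_0^*(\varphi')\le x_0^*(\delta+2K\eta,\theta).$$

Hence the quotients $|x_0^*(\varphi')-x_0^*(\varphi)|/\eta$ are uniformly integrable along any sequence $\varphi'\to\varphi$. With Step 3, this gives the expansion in part (iii). Formula (1) follows because $h_x$ is uniformly continuous.

**Step 5: Finite horizons.** Fix $\theta$, and let $x^s$ start from the given initial state at date $-s$. Work with the product of the probability measure and Lebesgue measure on $I$.

By Condition S, $x^s_{-k}\to x^*_{-k}$ in measure for each $k$. By II.2, the derivatives of $g$ along $x^s$ converge in measure to those along $x^*$. So each $D_{-k,0}$ computed along $x^s$ converges in measure to its stationary counterpart.

By (4), for either path, $\dot x_0$ differs from $\sum_{k=1}^tD_{-k,0}$ by at most $K|\dot x_{-t}|\,|D_{-t,0}|$. The first factor is bounded in $L^r$. The stationary $D_{-t,0}$ tends to zero in measure as $t\to\infty$, by Step 2. Letting $s\to\infty$ and then $t\to\infty$ shows that $\dot x_0^s\to\dot x_0^*$ in measure. By Lemma 5 the convergence holds in $L^1$. Hence $\partial_\delta m_s\to\partial_\delta m$ in $L^1(I)$, which completes part (ii). □

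## Appendix III: Proof of Proposition 1

**Step 1: The primitives.** As $s\to0$ with $\kappa$ fixed, $R=1+sR_1+O(s^2)$ in $C^1[-2,2]$, where

$$R_1=-2\beta+\psi'-\kappa\psi+\tfrac{4\beta}3\cosh(\kappa/2)\,e^{\kappa x/3}.$$

Hence

$$R_1'-\psi''=\kappa\Big[\tfrac{4\beta}9\cosh(\kappa/2)\,e^{\kappa x/3}-\psi'\Big].$$

Choose $\kappa\ge1$ with $\frac{2\beta}9e^{\kappa/6}>13$. For $x\le-1$ we have $\psi'<0<\psi''$. For $x\ge-1$ we have $\psi'\le1$ and $|\psi''|\le12$, and the exponential term in the bracket exceeds $13$. So both $R_1'$ and $R_1'-\psi''$ are positive on $[-2,2]$.

For small $s$, it follows that

$$(\log F')'=-sR_1'+O(s^2)<0,\qquad(\log f_x(\cdot,0))'=-s(R_1'-\psi'')+O(s^2)<0 .$$

Since $g_\pm$ are affine, all three functions $f(\cdot,z)$ have $f_x>0>f_{xx}$.

Also $F'=1/\delta_0+O(s)>1$, so $F(x)-x$ is increasing. The logarithmic derivative of $e^{-\kappa x}R$ is $-\kappa+O(s)$, so $U'>0>U''$. Take $F(0)$ large enough that consumption is positive on $X\times X$, and extend $U$ smoothly with these signs. Assumptions 1–3 then hold, and so does Condition C with $M=0$.

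**Step 2: The policy.** Each $g_z$ maps $X$ into its interior. Following these maps, an agent who chooses the stock $x$ consumes $F(x)-x$. Since $U'(F(x)-x)F'(x)=e^{-\kappa x}$,

$$\delta_0\sum_zP(z)\,U'\big(F(g_z(x))-g_z(x)\big)f_x(x,z)=\delta_0\sum_zP(z)\,e^{-\kappa g_z(x)}g_z'(x)=U'(F(x)-x).$$

This is the Euler equation, so by Lemma 1 the $g_z$ are optimal at $\delta_0$. The policy $g_z(x,\delta)$ remains interior for $\delta$ near $\delta_0$. Each $\Psi_T$ is then continuous, and Lemma 3 shows that the policy is $C^1$.

Put $\mu=1+s/2$. Since $4\beta<\gamma/2$, we have $\pi^2\mu^\gamma>1$ for small $s$. The following facts hold at $\delta_0$ with room to spare, and hence on an interval $I$ around it.

(a) The maps $g_\pm$ have slope at most $3/4$, and their images of $[-1,1]$ cover $[-1,1]$.

(b) For some $k_0$, the $k_0$-th iterate of $g_-$ maps $X$ below $-1.2$, and that of $g_+$ maps $X$ above $1.2$.

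(c) On $[-0.1,0.1]$, the map $g_0$ has slope at least $\mu$ and a fixed point $y(\delta)\in(-0.05,0.05)$.

(d) On $\{x\le-0.9\}$, it has slope at most $1/\mu$ and a fixed point $a(\delta)\in(-1.1,-0.9)$.

Fact (b) gives splitting, hence Condition S. This proves part (i). Both fixed points are continuous in $\delta$, with $a$ nondecreasing and $y$ nonincreasing.

**Step 3: Resonances are dense.** For a nonempty word $w$ in the letters $\pm$, let $g_w$ be the corresponding composition of policies. Put

$$\chi_w(\delta)=g_w(a(\delta),\delta)-y(\delta).$$

This function is continuous. By Lemma 2, applied to the last step, it increases at rate at least $c_0$.

By (a), for every $\delta$ and $k$ there is a word of length $k$ with $y(\delta)\in g_w([-1,1],\delta)$. For that word, $|\chi_w(\delta)|\le4(3/4)^k$. So the zeros of the functions $\chi_w$ are dense in $I$.

**Step 4: The response at a resonance.** Let $\chi_w(\delta)=0$ at an interior $\delta$. Choose $j_0$ with $4\mu^{-j_0}\le c_0/2$. For large $j$, put $\delta'=\delta+\mu^{-j}$. Consider the event that the shocks just before date $0$ are, in order:

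1. $k_0$ shocks $-$;
2. $j+j_0$ shocks $0$;
3. the word $w$;
4. $j$ shocks $0$.

Its probability is a positive constant times $\pi^{2j}$.

After the second block, the stationary path for $\delta$ lies below $a(\delta)$ by at most $c_0\mu^{-j}/2$. After the third, it lies below $y(\delta)$ by at most the same amount. By Lemma 2, the stationary path for $\delta'$ then lies above $y(\delta)$ by at least $c_0\mu^{-j}/2$.

During the fourth block, the first path stays at or below $y(\delta)$. By (c) and monotonicity in $\delta$, the second ends at least $\min\{c_0/2,\,0.05\}$ above $y(\delta)$. Since $x_0^*(\delta')\ge x_0^*(\delta)$ on every event,

$$\frac{m(\delta')-m(\delta)}{(\delta'-\delta)^\gamma}\ \ge\ c_w\,(\pi^2\mu^\gamma)^j\ \longrightarrow\ \infty,$$

where $c_w>0$ does not depend on $j$.

Finally, let $O_k$ be the set of $\delta$ for which some $\delta'$ with $0<|\delta'-\delta|<1/k$ satisfies $|m(\delta')-m(\delta)|>k|\delta'-\delta|^\gamma$. It is open because $m$ is continuous, and dense because it contains every interior resonance. The set $\bigcap_kO_k$ is therefore residual, which proves part (ii). □
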